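# A Short Proof of the Regularity of a Trust Region-CG Algorithm under the Tangential Cone Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Wang and Yuan's convergence and regularity theorem for the trust region-CG algorithm. The operator is assumed to be continuously differentiable and to satisfy the tangential cone condition in a ball around a solution that contains the initial guess. The inner tolerance must exceed twice a bound on the relative linearization error, which is weaker than the original requirement. For exact data the iterates converge to a solution. For noisy data the algorithm terminates, and as the noise vanishes its outputs converge to solutions along subsequences. The whole sequence converges when the iterates are stable in the data, and an example shows that it need not converge otherwise.

**Key Words.** Nonlinear ill-posed problems, trust region-CG method, tangential cone condition, convergence, regularity

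**AMS Subject Classifications:** 65J15, 65J20, 65K10

## 1 Introduction

Many inverse problems take the form of an operator equation

$$F(x)=y, \tag{1}$$

where $F:D(F)\subset X\to Y$ acts between real Hilbert spaces. We suppose that (1) has a solution $x^+$ and that the available data $y_\delta$ satisfy $\|y_\delta-y\|\le\delta$. If the problem is ill-posed, an iterative method must be stopped early. The method is called regular if its output approaches the solutions of (1) as $\delta\to0$.

Wang and Yuan [13] studied this property for a trust region method with truncated conjugate gradient (CG) steps, recalled in Section 2. Its inner loop stops when the linearized residual has been reduced by a factor $\tau\in(0,1)$. Its outer loop stops at the first index $k_D$ with $\|y_\delta-F(x_k)\|\le\tilde\omega\delta$, where $\tilde\omega>1$. We make two assumptions throughout.

**Assumption 1.1** *$F$ is continuously Fréchet differentiable on a closed ball $\mathcal B\subset D(F)$ that is centered at $x^+$ and contains the initial guess $x_1$. For some $0\le d<1$, the tangential cone condition holds:*

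$$\|F(x)-F(\hat x)-F'(\hat x)(x-\hat x)\|\le d\,\|F(x)-F(\hat x)\|,\qquad x,\hat x\in\mathcal B. \tag{2}$$

**Assumption 1.2** *The number $\omega:=d+(1+d)/\tilde\omega$ satisfies $2\omega<\tau$.*

For exact data $\tilde\omega$ does not affect the algorithm and may be taken arbitrarily large, so only $2d<\tau$ is required. Let $S$ be the set of solutions of (1) in $\mathcal B$. If the algorithm stops, we put $x_k=x_{k_D}$ for $k>k_D$.

**Theorem 1.3** *Let Assumptions 1.1 and 1.2 hold, and fix the initial values and parameters of Algorithms 2.1 and 2.2.*

*(i) For every $\delta\ge0$ the algorithm is well defined and stays in $\mathcal B$. Each accepted step strictly decreases the distance to every point of $S$.*

*(ii) If $\delta=0$, then $x_k$ converges to a point of $S$.*

*(iii) If $\delta>0$, then $k_D<\infty$.*

*(iv) Let $\delta_n\to0$, and let $x_k^n$ be the iterates for data $y_{\delta_n}$. There are a subsequence and a point $x_*\in S$ such that $x_k^n\to x_*$ as $k,n\to\infty$. In particular, the stopped iterates converge to $x_*$ along this subsequence, and their distance to $S$ tends to zero along the whole sequence.*

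*(v) No subsequence is needed in either of the following cases.*

- *(a) There are exact-data iterates $x_k$ such that $x_k^n\to x_k$ for each $k$ up to their stopping index, if any. Then $x_*=\lim x_k$.*
- *(b) The null spaces satisfy $N(F'(x^+))\subset N(F'(x))$ for all $x\in\mathcal B$. Then $x_*$ is the point of $S$ nearest to $x_1$.*

This is the main result of [13], stated there as Theorems 4.5, 5.1 and 5.3. Three points of comparison should be noted.

- Assumption 4.1 of [13] requires $2\omega<\tau^2$, where $\omega$ bounds the relative linearization error. The proofs there use $\omega=d$ for exact data and, once a misprint is corrected, the value above for noisy data. Assumption 1.2 is therefore weaker. We also do not need $F$ to be compact.
- Continuity of $F'$ is not listed in [13], but the proof of Theorem 5.2 there uses it. Without it, even (ii) is false (Example 6.2).
- In [13] a single limit is deduced from the stability property in (v)(a). This property can fail, and the stopped iterates can then have two accumulation points (Example 6.1). The subsequence in (iv) is thus a necessary correction.

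The proof in [13] follows Hanke's analysis of the truncated Newton-CG method [4]. It uses residual polynomials and a monotonicity theorem from [3] to bound the gain of each step from below in terms of auxiliary vectors in $Y$. These bounds are then summed as in Hanke, Neubauer and Scherzer [5]. That proof treats every step as untruncated and accepted. A general theory of inexact Newton regularization is given in [8], and a trust region method with a different radius rule is analyzed in [1].

The proof below needs no polynomials, auxiliary vectors or summation estimates, and it covers truncated and rejected steps. It rests on inequality (9), which shows that a trial step does not move away from *any* point whose residual is small compared with the current one. We have not found this treatment of the CG step in the literature.

The other ideas have earlier sources. Strong convergence is obtained by reflecting an iterate through $x^+$, as in Bruck's theorem on even convex functions [2]. Kindermann [7, Lemmas 2.8 and 4.2] used this reflection for the gradient method under (2). The argument for the radius is the standard one going back to Powell [10]. The final limit argument comes from [5], and comparison with a family of exact-data sequences is used in [9]. All of these steps are proved here.

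## 2 A Trust Region-CG Algorithm

Write $A_k=F'(x_k)$ and $u_k=y_\delta-F(x_k)$. With the normalization of [13], the actual and predicted reductions of a trial step $\xi_k$ are

$$Ared_k=\|u_k\|^2-\|y_\delta-F(x_k+\xi_k)\|^2,\qquad Pred_k=\tfrac12\big(\|u_k\|^2-\|u_k-A_k\xi_k\|^2\big).$$

**Algorithm 2.1** *(Outer loop)*

*STEP 1* Choose $x_1$, $\Delta_1>0$, $0<\tau_2<1$ and $0<\tau_3<\tau_4<1<\tau_1$. Set $k:=1$.

*STEP 2* If $\|u_k\|\le\tilde\omega\delta$, set $k_D=k$ and stop. Otherwise compute $\xi_k$ by Algorithm 2.2 with $(A,u,\Delta)=(A_k,u_k,\Delta_k)$.

*STEP 3* Carry out one of the following updates whose condition holds.

- (S) If $Ared_k\ge\tau_2Pred_k$, take $x_{k+1}=x_k+\xi_k$ and $\Delta_{k+1}\in[\Delta_k,\tau_1\Delta_k]$.
- (U) If $Ared_k\le\tau_2Pred_k$, take $x_{k+1}=x_k$ and $\Delta_{k+1}\in[\tau_3\|\xi_k\|,\tau_4\Delta_k]$. When $Ared_k\ge0$, the choice $x_{k+1}=x_k+\xi_k$ is also allowed.

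*STEP 4* Set $k:=k+1$ and return to STEP 2.

This covers every acceptance threshold $\tau_0\in[0,\tau_2]$ of [13]. We insist only that a rejected step shrink the radius. In the degenerate case $Ared_k/Pred_k=\tau_0=\tau_2$, the rule in [13] would permit the same rejected step to be repeated forever.

The CG recursion for $A\xi=u$ starts from $s_1=0$ and $p_1=A^*u$. With $r_l=u-As_l$ and $g_l=A^*r_l$, it reads

$$\alpha_l=\frac{\|g_l\|^2}{\|Ap_l\|^2},\qquad s_{l+1}=s_l+\alpha_lp_l,\qquad p_{l+1}=g_{l+1}+\frac{\|g_{l+1}\|^2}{\|g_l\|^2}\,p_l. \tag{3}$$

It is truncated as proposed by Steihaug [11] and Toint [12].

**Algorithm 2.2** *(Inner loop)* For $l=1,2,\dots$:

*STEP 1* Compute $s_{l+1}$. If $\|s_{l+1}\|\ge\Delta$, return the point of norm $\Delta$ on the segment $[s_l,s_{l+1}]$.

*STEP 2* If $\|r_{l+1}\|\le\tau\|u\|$, return $s_{l+1}$.

STEP 2 may also return $s_{l+1}$ for any other reason, such as the iteration cap or the small-progress test of [13]. The usual curvature test is omitted because $Ap_l\neq0$ will always hold.

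## 3 Properties of Algorithm 2.2

We first recall the classical orthogonality relations [6].

**Lemma 3.1** *The recursion (3) can be continued as long as $g_l\ne0$. The vectors $g_l$ are mutually orthogonal, and*

$$(r_i,r_j)=\|r_i\|^2\qquad\text{for }j\le i. \tag{4}$$

*Proof.* Suppose that $g_1,\dots,g_l$ are nonzero and orthogonal. By (3),

$$p_l=\|g_l\|^2\sum_{j\le l}\frac{g_j}{\|g_j\|^2}, \tag{5}$$

so $(p_l,g_j)=\|g_l\|^2$ for all $j\le l$. In particular $(Ap_l,r_l)\ne0$, and $\alpha_l$ is defined. For $j<l$ we get $\alpha_j(Ap_j,Ap_l)=(g_j-g_{j+1},p_l)=0$. Hence $g_{l+1}=g_l-\alpha_lA^*Ap_l$ is orthogonal to $p_1,\dots,p_l$, and so to $g_1,\dots,g_l$. Finally, $(r_i,r_j-r_i)=(g_i,s_i-s_j)=0$ for $j\le i$. Q.E.D.

The next theorem is the core of the proof.

**Theorem 3.2** *Let $u\ne0$, and let $e\in X$ satisfy*

$$\|u-Ae\|\le\tfrac\tau2\|u\|. \tag{6}$$

*Then (3) reaches a first index $L$ with $\|r_L\|<\tau\|u\|$, and $g_j\ne0$ for $j<L$. Every point $\xi$ of the polygonal path $\Gamma(A,u)$ through $s_1,\dots,s_L$ satisfies*

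$$\|e-\xi\|\le\|e\|. \tag{7}$$

*The inequality is strict if (6) is strict and $\xi\ne0$.*

*Proof.* Since $u=r_1$, (4) gives $(u,r_j)=\|r_j\|^2$. So, as long as $\|r_j\|\ge\tau\|u\|$,

$$(e,g_j)=(u,r_j)-(u-Ae,r_j)\ge\|r_j\|^2-\tfrac\tau2\|u\|\|r_j\|\ge\tfrac12\|r_j\|^2. \tag{8}$$

Thus $g_j\neq0$, and the coefficients of $e$ along the orthonormal vectors $g_j/\|g_j\|$ are at least $\tau\|u\|/(2\|A\|)$. By Bessel's inequality, $L$ is finite.

Let $\xi\in\Gamma(A,u)$. Then $r=u-A\xi$ is a convex combination of the $r_i$, so $(r,r_j)\ge0$ by (4). Therefore

$$(\xi,g_j)=(u-r,r_j)\le\|r_j\|^2\le2(e,g_j),\qquad j<L. \tag{9}$$

By (5), $\xi=\sum_{j<L}c_jg_j$ with all $c_j\ge0$. Multiplying (9) by $c_j$ and adding gives $\|\xi\|^2\le2(e,\xi)$, which is (7). If (6) is strict, then so are (8) and (9), and the last assertion follows. Q.E.D.

**Proposition 3.3** *Under the hypotheses of Theorem 3.2, Algorithm 2.2 returns a step $\xi$ with*

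$$\xi\in\Gamma(A,u),\qquad\|\xi\|\le\Delta,\qquad Pred\ge\tfrac12\|A^*u\|\min\Big\{\Delta,\frac{\|A^*u\|}{\|A\|^2}\Big\}. \tag{10}$$

*Proof.* The first two properties hold by construction. Moving from $s_j$ by $\theta p_j$, with $0\le\theta\le\alpha_j$, lowers $\frac12\|u-As\|^2$ by $\theta\|g_j\|^2-\frac12\theta^2\|Ap_j\|^2\ge\frac12\theta\|g_j\|^2$. The first move has $\theta=\min\{\alpha_1,\Delta/\|g_1\|\}$, and $\alpha_1\ge\|A\|^{-2}$. Q.E.D.

From now on, a *run* is any sequence produced by Algorithm 2.1 with trial steps satisfying (10). We prove Theorem 1.3 for all runs. In a run, (10) and STEP 3 give inductively $\Delta_k>0$, $Pred_k>0$ and $\xi_k\ne0$. Consequently $\|u_k\|$ is nonincreasing.

## 4 Convergence for Exact Data

We allow $\delta\ge0$ in this section, since the same argument will give termination for noisy data. Put $\eta=(\tau/2-d)/(1+d)$. By Assumption 1.2, $1/\tilde\omega<\eta<1/2$.

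Let $x,z\in\mathcal B$ and $u=y_\delta-F(x)$. By (2),

$$\|u-F'(x)(z-x)\|\le(1+d)\|y_\delta-F(z)\|+d\|u\|.$$

Hence

$$\|y_\delta-F(z)\|\le\eta\|u\|\quad\Longrightarrow\quad\text{(6) holds with }A=F'(x),\ e=z-x, \tag{11}$$

and strict inequality is preserved.

**Proposition 4.1** *Theorem 1.3(i) holds. Moreover, for $k<k_D$ and $z\in\mathcal B$,*

$$\|y_\delta-F(z)\|\le\eta\|u_k\|\quad\Longrightarrow\quad\|z-x_{k+1}\|\le\|z-x_k\|. \tag{12}$$

*Proof.* Suppose that $x_k\in\mathcal B$ and $\|u_k\|>\tilde\omega\delta$. Every $z\in S$ satisfies $\|y_\delta-F(z)\|\le\delta<\eta\|u_k\|$. By (11) and Theorem 3.2, the trial step is defined and $\|z-x_k-\xi_k\|<\|z-x_k\|$. Taking $z=x^+$ shows that $x_k+\xi_k\in\mathcal B$, so (i) follows by induction. Applying (11) and (7) to a general $z$ gives (12). Q.E.D.

**Theorem 4.2** *A run that never stops converges to a point $x_*\in\mathcal B$ with $F(x_*)=y_\delta$.*

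*Proof.* We first show that the run converges. Put

$$e_k=x^+-x_k,\qquad t=\frac{(1-d)(\eta-1/\tilde\omega)}{2(1+d)}\in(0,1).$$

Fix $k$ and consider the reflected point $z=x^++te_k\in\mathcal B$. Using (2) twice with $\hat x=x^+$, we get

$$(1-d)\|F(z)-y\|\le t\|F'(x^+)e_k\|\le t(1+d)\|F(x_k)-y\|\le2t(1+d)\|u_k\|.$$

Since $\delta\le\|u_k\|/\tilde\omega$, it follows that $\|y_\delta-F(z)\|\le\eta\|u_k\|\le\eta\|u_i\|$ for all $i\le k$. By (12),

$$(1+t)\|e_k\|=\|z-x_k\|\le\|z-x_j\|=\|e_j+te_k\|,\qquad j\le k.$$

Squaring and rearranging gives

$$t\,\|x_k-x_j\|^2\le(1+t)\big(\|e_j\|^2-\|e_k\|^2\big).$$

The sequence $\|e_k\|$ is nonincreasing, so $\{x_k\}$ is a Cauchy sequence. Let $x_*$ be its limit.

Now suppose that $u_*=y_\delta-F(x_*)\ne0$. As $\|u_*\|\ge\tilde\omega\delta$, (11) applies with $x=x_*$ and $z=x^+$, and Theorem 3.2 gives $F'(x_*)^*u_*\ne0$. By (10) there is $c>0$ such that

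$$Pred_k\ge c\min\{\Delta_k,1\}\qquad\text{for all large }k. \tag{13}$$

At an update (S) we have $\tau_2Pred_k\le\|u_k\|^2-\|u_{k+1}\|^2$, and the right side tends to zero. So $\Delta_k\to0$ along these updates, if there are infinitely many. An update (S) multiplies the radius by at most $\tau_1$, and an update (U) by at most $\tau_4<1$. Hence $\Delta_k\to0$ along the whole sequence.

Continuity of $F'$ at $x_*$ now gives $F(x_k+\xi_k)-F(x_k)-A_k\xi_k=o(\Delta_k)$. With (13), this yields

$$Ared_k=2Pred_k+o(\Delta_k)>\tau_2Pred_k\qquad\text{for all large }k.$$

So eventually only (S) occurs, and the positive radii are nondecreasing. This contradicts $\Delta_k\to0$. Q.E.D.

For $\delta=0$, a run that stops does so at a solution. Theorem 4.2 therefore proves Theorem 1.3(ii).

## 5 Regularity for Inexact Data

*Proof of Theorem 1.3(iii).* A run that never stops has $\|u_k\|>\tilde\omega\delta$ for all $k$, while $u_k\to0$ by Theorem 4.2. This is impossible for $\delta>0$. Q.E.D.

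The iterates need not depend continuously on the data. It is enough that limits of runs are runs.

**Lemma 5.1** *Given runs $\{x_k^n\}$ with $\delta_n\to0$, there are a subsequence and an exact-data run $\{x_k\}$ such that $x_k^n\to x_k$ for each $k$ up to the stopping index, if any, of that run.*

*Proof.* Suppose that the exact-data run has been constructed up to index $k$, and that $(x_k^n,\Delta_k^n)\to(x_k,\Delta_k)$ along a subsequence. This holds for $k=1$. If $F(x_k)=y$, the run stops and we are done.

Otherwise $A_k^n\to A_k$ and $u_k^n\to u_k\ne0$, so for large $n$ the noisy runs do not stop at $k$. Let $L$ be the index of Theorem 3.2 for $(A_k,u_k)$. No denominator in (3) vanishes for $l<L$. Hence $s_1,\dots,s_L$ depend continuously on $(A,u)$ near $(A_k,u_k)$, and the inequality $\|r_L\|<\tau\|u\|$ persists there.

Thus $\xi_k^n$ lies on a polygonal path whose $L$ vertices converge to those of $\Gamma(A_k,u_k)$. Pass to a subsequence along which $\xi_k^n$ converges to some $\xi_k\in\Gamma(A_k,u_k)$, the radii $\Delta_{k+1}^n$ converge, and the same update and acceptance decision are taken in STEP 3. The remaining conditions in (10) and STEP 3 are non-strict inequalities between continuous quantities, so they hold in the limit. This extends the run to index $k+1$. A diagonal subsequence completes the proof. Q.E.D.

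*Proof of Theorem 1.3(iv) and (v).* Take the subsequence and the run of Lemma 5.1. By (ii), $x_k\to x_*\in S$. By (i), for each $k$ covered by the lemma,

$$\limsup_{n\to\infty}\ \sup_{m\ge k}\|x_m^n-x_*\|\le\lim_{n\to\infty}\|x_k^n-x_*\|=\|x_k-x_*\|. \tag{14}$$

The right side can be made arbitrarily small, and the supremum includes the stopped iterate. This proves the convergence in (iv). The argument applies to every subsequence of the given sequence, which gives the assertion on the distance to $S$.

In case (v)(a), relation (14) holds for the whole sequence.

In case (v)(b), put $N=N(F'(x^+))$. Every step lies in the range of some $F'(x)^*$, hence in $N^\perp$. So every limit $x_*$ lies in $x_1+N^\perp$. By (2), $S\subset x^++N$. These two affine spaces meet only at the orthogonal projection of $x_1$ onto $x^++N$, so all subsequential limits equal that point. Q.E.D.

**Remark 5.2** Case (v)(a) occurs whenever there are no ties. More precisely, use the tests of [13], and let $\Delta_{k+1}$ be a fixed continuous function of $(\Delta_k,\|\xi_k\|)$ in each of (S) and (U). Suppose that no test in the exact-data run, apart from its final stopping test, holds with equality. For fixed $k$ and small $\delta$, the iterate $x_k^\delta$ is then computed by the same finite list of continuous operations as $x_k$, so $x_k^\delta\to x_k$.

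## 6 Examples

The following examples are not part of the proof. They justify the form of Theorem 1.3.

**Example 6.1** *(The subsequence in (iv) is needed.)* Let $\phi$ be smooth, with $\phi=0$ on $(-\infty,3/4]$ and $\phi(1)=1$. For small $\epsilon>0$ put $\sigma=\sqrt{4-\epsilon^2}$ and

$$F(a,b,c)=\big(a,\ \sigma b+\epsilon\phi(a)c\big),\qquad x^+=0,\qquad y=0.$$

The Taylor remainder has norm $\epsilon|(\phi(a)-\phi(\hat a))c-\phi'(\hat a)(a-\hat a)\hat c|$. So (2) holds in the ball of radius 2 with $d=O(\epsilon)$. Take $\tau^2=9/34$, $\tilde\omega=5$, $\Delta_1=2$ and $x_1=(1,1/\sigma,0)$. Both assumptions are then satisfied.

For the data $y_\delta=(0,1-v)$, with $\delta=|1-v|$, the first inner loop has

$$u=-(1,v),\qquad AA^*=\mathrm{diag}(1,4),\qquad\frac{\|r_2\|^2}{\|u\|^2}=\frac{9}{17+16v^2+v^{-2}}.$$

It takes one CG step for $v$ slightly above 1, and two for $v$ slightly below 1. Either trial step is accepted, because $Ared_1=2Pred_1+O(\epsilon)$. We find

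$$x_2\to\Big(\frac{12}{17},\ \frac1\sigma-\frac{5\sigma}{17},\ -\frac{5\epsilon}{17}\Big)\ \text{ as }v\downarrow1,\qquad x_2\to\Big(0,\ \frac1\sigma-\frac\sigma4,\ -\frac\epsilon4\Big)\ \text{ as }v\uparrow1.$$

In both cases $x_2=(a_2,b_2,c_2)$ is at distance less than $3/4$ from the solution $(0,0,c_2)$. By (i), all later iterates have $|a|<3/4$. There $F$ does not depend on $c$, so the third coordinate never changes again. The stopped iterates therefore tend to $(0,0,-5\epsilon/17)$ as $v\downarrow1$ and to $(0,0,-\epsilon/4)$ as $v\uparrow1$. If $v$ approaches 1 from alternating sides, they do not converge.

**Example 6.2** *(Continuity of $F'$ is needed.)* On $\mathbb R^2$ let $A=\mathrm{diag}(1,\sigma)$, $E(a,b)=(0,\epsilon a)$, $y=0$, $\delta=0$ and $x_1=(0,-1)$. Run the algorithm formally with function values $Ax$ and derivative $A+E$, accepting every step with $Ared_k>0$.

As $(x,\Delta)\to(x_1,0)$, the ratio $Ared/Pred$ tends to $2\sigma^2/(\sigma^2+\epsilon^2)$. Choose $\sigma>0$ so that this is less than $\tau_2$. For small $\Delta_1$, every step is then accepted and the radii shrink geometrically. So the points $w_k=Ax_k$ have strictly decreasing norms and converge to some $w_*\ne0$.

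Choose disjoint closed discs around the $w_k$ that miss $0$ and $w_*$, with radii $\rho_k=o(\|w_k-w_*\|)$. Let $\chi$ be a smooth cutoff supported in the unit disc, with $\chi(0)=1$, and put

$$h(w)=\sum_k\chi\Big(\frac{w-w_k}{\rho_k}\Big)E(w-w_k),\qquad F(x)=Ax+h(Ax).$$

Then $h$ is differentiable everywhere, with $h'(w_*)=0$ and $\|h'\|=O(\epsilon)$. So $F$ satisfies (2) with $d=O(\epsilon)$, and $F(0)=0$. Since $F(x_k)=Ax_k$ and $F'(x_k)=A+E$, the formal iterates are the true iterates for $F$. Their limit is not a solution.

**Example 6.3** *(The factor 2 in Assumption 1.2 is sharp for (i).)* Let $F=A=\mathrm{diag}(1,\sigma)$, so that $d=0$ and $\omega=1/\tilde\omega$. Suppose that $\tau<2\omega$. Choose $v$ and $\delta$ with $\tau<v<1$ and $v/2<\delta<\omega$, and put

$$x_1=0,\qquad y_\delta=(\sqrt{1-v^2},\,v),\qquad y=y_\delta-(0,\delta).$$

As $\sigma\to0$, we have $r_2\to(0,v)$. For small $\sigma$ and large $\Delta_1$, the inner loop therefore takes two steps and $x_2=A^{-1}y_\delta$. The squared error changes from $1-v^2+(v-\delta)^2/\sigma^2$ to $\delta^2/\sigma^2$, which is an increase for small $\sigma$. In particular, the condition $\tilde\omega>(1+d)/(1-d)$ in [13, Theorem 5.1] does not give monotonicity unless $\tilde\omega$ is also tied to $\tau$.

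## 7 Conclusion

Under Assumptions 1.1 and 1.2, the analysis of the trust region-CG algorithm reduces to the monotonicity property (12), which follows from the orthogonality of the CG gradients. Applied to a reflected iterate, this property gives strong convergence, and the standard radius argument identifies the limit. Applied to the limit of an exact-data run, it gives regularity in the sense of Theorem 1.3(iv) and (v). The argument also relaxes the requirement $2\omega<\tau^2$ to $2\omega<\tau$.
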